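# A Feasible Newton-Type Method for Monotone Mixed Complementarity Problems with a Global Rate for the Iterates and a Sharp Threshold for Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han's feasible Newton-type method converges for every solvable mixed complementarity problem with a continuous monotone mapping, but its rate is established only at a strictly complementary solution with a positive definite Jacobian. We give a feasible method whose iterations are ellipsoid steps or Newton steps with one linear system. Under continuity, monotonicity and solvability alone, the whole sequence converges to a solution, with error $O(\rho^k+\omega(\rho^k))$ after $k$ iterations. Here $\rho<1$ depends only on the dimension, and $\omega$ is a local error bound modulus at any one solution. A Hölder error bound at one solution therefore gives R-linear convergence without differentiability. If, in addition, the mapping is $C^{s,\alpha}$ near the solution set, the method uses derivatives up to order $s$, and the Hölder exponent $\gamma$ satisfies $\gamma(s+\alpha)>1$, then the Q-order is at least $1+\alpha$. Solutions may be degenerate and nonisolated. For deterministic methods with boundedly many evaluations per iteration, the last inequality cannot be relaxed, and for moduli $\omega(t)\ge\sqrt t$ the global estimate is optimal up to $\rho$ and constant factors. All rates are asymptotic and assume exact arithmetic.

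*Mathematics subject classification:* 65H10, 90C33.

*Key words:* Mixed complementarity problems, Newton-type methods, Error bounds, Global convergence, Superlinear convergence.

## 1. Introduction

Let $\Omega=[l,u]\subseteq R^n$ be a box with $-\infty\le l_i<u_i\le+\infty$, and let $F:\Omega\to R^n$. The mixed complementarity problem (MCP) asks for $x^*\in\Omega$ such that

$$(x-x^*)^\top F(x^*)\ge0,\qquad\forall x\in\Omega. \tag{1}$$

Nonlinear equations and nonlinear complementarity problems are special cases. Throughout the paper, $F$ is continuous and monotone, and the solution set $X^*$ is nonempty. Then $X^*$ is closed and convex. It is the zero set of the residual $r(x)=\|x-[x-F(x)]^+\|$, where $[\cdot]^+$ is the projection onto $\Omega$.

Building on Solodov and Svaiter [24] and Kanzow [12], Han [10] constructed a method with feasible iterates and one linear system per iteration. His Theorem 4.4 gives convergence of the whole sequence under the assumptions above, without a rate. His Theorem 5.4 gives superlinear convergence if the solution is strictly complementary and the Jacobian is positive definite there and Hölder continuous nearby.

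Global rates are known in two forms. Fejér monotone methods have rates governed by a modulus of regularity [13]; for averaged iterations under a Hölder bound with exponent below one, the guaranteed rate is sublinear [3]. Cutting plane methods reduce a gap function at a linear rate [17, 19], but this does not make their iterates converge when the solution is not unique.

Local assumptions have also been weakened. Degenerate solutions are treated by active-set identification in [6, 7], and nonisolated semiregular zeros in [25]. Proximal Newton methods allow an error bound $\operatorname{dist}(x,X^*)\le\kappa r(x)^\gamma$ with $\gamma<1$ [15, 18]. The closest recent result is that of Lee and Wright [15], who assume this bound near the whole solution set and solve affine variational inequalities inexactly. For a Lipschitz Jacobian they obtain R-superlinear convergence of the distance to $X^*$ when $\gamma>1/2$, and Q-superlinear convergence when $\gamma>(\sqrt{33}-1)/8$. Their setting is more general than (1). Tensor methods handle flatter uniformly convex problems, at the price of polynomial subproblems [8].

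In this paper we strengthen both theorems of Han with a single method. It has the following properties.

a). It evaluates $F$ only in $\Omega$. Each iteration is an ellipsoid step or a Newton step with one linear system of order at most $n$.

b). With no further assumption, the whole sequence converges to a solution, with error $O(\rho^k+\omega(\rho^k))$. Here $\rho<1$ depends only on $n$, and $\omega$ is an error bound modulus at any one solution, which need not be the limit (Theorem 4.4).

c). The convergence is R-linear if a Hölder error bound, with any exponent $\gamma>0$, holds at one solution. In particular, it is R-linear for all semialgebraic $F$ (Corollary 4.5).

d). If, moreover, $F$ is $C^{s,\alpha}$ near $X^*$, derivatives up to order $s$ are used, and $\gamma(s+\alpha)>1$, then the Q-order is at least $1+\alpha$ (Theorem 5.2). Han's hypotheses fall within the case $s=\gamma=1$.

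e). Among deterministic methods with boundedly many evaluations per iteration, none is superlinear on the class in d) if $\gamma(s+\alpha)\le1$. For moduli $\omega(t)\ge\sqrt t$, none improves b) beyond the values of the constants (Theorem 5.4).

The main new device is a rule that, after finitely many changes, fixes exactly $\dim X^*$ coordinates at the values of a relative interior solution. The distance to $X^*$ then controls the distance to the limit. Lemmas 2.2 and 2.3 carry the error bound from the given solution to this one.

The other tools are known. They are Tikhonov regularization [4], exact $\ell_1$ penalties, and the ellipsoid method [2] with a trace–determinant estimate in the manner of Shor [21]. The Newton systems come from deflation [11, 16], in essentially the Schur complement form of Giusti and Yakoubsohn [9]; those works treat polynomial or analytic systems. The proofs of Lemmas 2.2 and 2.3 follow the transportation and Brøndsted–Rockafellar arguments for enlargements of monotone operators [5]. The lower bounds use adversaries like those for bisection [22, 23].

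We use the following notation. The norm $\|\cdot\|$ is Euclidean, and $x_D$ is the subvector indexed by $D$. We write $\operatorname{aff}X^*$ and $\operatorname{ri}X^*$ for the affine hull and the relative interior, $L$ for the subspace parallel to $\operatorname{aff}X^*$, and $d=\dim L$. The projection onto $X^*$ is $\pi$. The letter $c$ denotes positive constants that may change from line to line. We take $n\ge2$; if $n=1$, append the equation $x_2=0$.

## 2. Preliminaries

Let $T=F+N_\Omega$, where $N_\Omega$ is the normal cone. This operator is maximal monotone [20], and $X^*=T^{-1}(0)$. If $\zeta\in T(x)$, then $x=[x-F(x)+\zeta]^+$. Nonexpansiveness of the projection and monotonicity give

$$r(x)\le\|\zeta\|,\qquad \zeta^\top(x-x^*)\ge0\quad\forall x^*\in X^*. \tag{2}$$

**Definition 2.1.** A nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ is a *modulus at* $\bar x\in X^*$ if, for some ball $U$ centered at $\bar x$,

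$$\operatorname{dist}(x,X^*)\le\omega(r(x)),\qquad\forall x\in\Omega\cap U. \tag{3}$$

If $\omega(t)=\kappa t^\gamma$ with $\kappa,\gamma>0$, we speak of a *Hölder error bound with exponent* $\gamma$ at $\bar x$.

By compactness, every solution has a modulus with $\omega(t)\to0$ as $t\to0$, namely

$$\omega(t)=\max\{\operatorname{dist}(x,X^*):x\in\Omega,\ \|x-\bar x\|\le1,\ r(x)\le t\}. \tag{4}$$

**Definition 2.2.** Let $s\ge1$ be an integer and $\alpha\in(0,1]$. We call $F$ *of class $C^{s,\alpha}$ near $X^*$* if, for some open set $O\supseteq X^*$, it agrees on $O\cap\Omega$ with a $C^s$ mapping on $O$ whose derivatives of order $s$ are locally $\alpha$-Hölder. For $s=\infty$ we require a $C^\infty$ mapping and put $\alpha=1$.

For $a\in R^n$ and $\lambda\in R^n_+$, let

$$\varphi(x)=\tfrac12\|x-a\|^2+\sum_p\lambda_p|x_p-a_p|.$$

For $\varepsilon>0$, the operator $T+\varepsilon\partial\varphi$ is maximal and strongly monotone. We denote its unique zero by $\Pi_\varepsilon(a,\lambda)$.

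**Lemma 2.1.** *Let $z=\Pi_\varepsilon(a,\lambda)$, and choose $g\in\partial\varphi(z)$ with $-\varepsilon g\in T(z)$. Then*

$$r(z)\le\varepsilon\|g\|,\qquad g^\top(x-z)\ge0,\qquad\varphi(z)\le\varphi(x)\qquad\forall x\in X^*. \tag{5}$$

*The mapping $\Pi_\varepsilon(\cdot,0)$ is nonexpansive, fixes each point of $X^*$, and converges to $\pi$ uniformly on bounded sets as $\varepsilon\to0$.*

*Proof.* The inequalities follow from (2) and convexity of $\varphi$. The mapping $\Pi_\varepsilon(\cdot,0)$ is a resolvent of $T$, so it is nonexpansive and fixes $X^*$. For $\lambda=0$, (5) gives $\|z-a\|\le\operatorname{dist}(a,X^*)$ and $r(z)\to0$. Hence $z\to\pi(a)$. Equicontinuity makes the convergence uniform on bounded sets. ∎

The next lemma shows that a modulus at one solution controls the distance to $\operatorname{aff}X^*$ on every bounded set.

**Lemma 2.2.** *Let $\omega$ be a modulus at some $\bar x\in X^*$, and let $K\subseteq\Omega$ be bounded. There is $c>0$ such that*

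$$\operatorname{dist}(x,\operatorname{aff}X^*)\le c\left(\sqrt{r(x)}+\omega\big(c\sqrt{r(x)}\big)\right),\qquad\forall x\in K.$$

*Proof.* Fix $\theta\in(0,1]$ such that $q=(1-\theta)\bar x+\theta x\in U$ for all $x\in K$. Put $z=\Pi_1(q,0)$ and $\eta=q-z\in T(z)$. Since $\|z-\bar x\|\le\|q-\bar x\|$, we have $z\in U$.

Let $\hat x=[x-F(x)]^+$. The projection inequality $(x-F(x)-\hat x)^\top(z-\hat x)\le0$ yields

$$F(x)^\top(x-z)\le r(x)\big(\|F(x)\|+\|\hat x-z\|\big)\le c\,r(x).$$

By (2) and monotonicity,

$$-\|\eta\|^2=(1-\theta)\eta^\top(z-\bar x)+\theta\eta^\top(z-x)\ge\theta F(x)^\top(z-x)\ge-c\,r(x).$$

Finally, (2) and (3) give

$$\theta\operatorname{dist}(x,\operatorname{aff}X^*)=\operatorname{dist}(q,\operatorname{aff}X^*)\le\|\eta\|+\omega(\|\eta\|).\qquad∎$$

Near a relative interior solution, the square root can be avoided.

**Lemma 2.3.** *Suppose that a Hölder error bound with exponent $\gamma$ holds at some $\bar x\in X^*$. Let $v\in\operatorname{ri}X^*$, and let $x^i\to v$ with $t_i=\|x^i-v\|>0$. If there are $\zeta^i\in T(x^i)$ with $\|\zeta^i\|=o(t_i^{1/\gamma})$, then $\operatorname{dist}(x^i,\operatorname{aff}X^*)=o(t_i)$.*

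*Proof.* We omit the index $i$. Choose $\theta$ and $q$ as in the preceding proof, and set

$$\varepsilon=t^{1/\gamma-1},\qquad z=\Pi_\varepsilon(q,0)\in U,\qquad\eta=\varepsilon(q-z)\in T(z).$$

Since $v\in\operatorname{ri}X^*$, there is $\delta>0$ with $v-\delta(\bar x-v)\in X^*$. Applying (2) to this solution gives $\zeta^\top(\bar x-v)\ge-\|\zeta\|t/\delta$. Also,

$$z-x=(z-q)+(1-\theta)(\bar x-v)-(1-\theta)(x-v).$$

Therefore

$$-\varepsilon\|z-q\|^2=\eta^\top(z-q)\ge\theta\eta^\top(z-x)\ge\theta\zeta^\top(z-x)\ge-\|\zeta\|\big(\|z-q\|+ct\big).$$

For $\beta=\|z-q\|/t$, this says $\beta^2\le o(1)(\beta+c)$, so $\beta\to0$. Since $\|\eta\|=\beta t^{1/\gamma}$, we conclude that

$$\theta\operatorname{dist}(x,\operatorname{aff}X^*)\le\|z-q\|+\kappa\|\eta\|^\gamma=(\beta+\kappa\beta^\gamma)t=o(t).\qquad∎$$

## 3. The Algorithm

The method uses two procedures. The first approximates $\Pi_\varepsilon(a,\lambda)$. It depends on the starting point $x^0$ and on a radius $R$, which is retained between calls.

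**Procedure A$(a,\lambda,\varepsilon)$.**

(i) Set $\Omega_R=\{x\in\Omega:\|x-x^0\|_\infty\le R\}$, $o=x^0$ and $H=nR^2I$.

(ii) Let $y$ be the projection of $o$ onto $\Omega_R$. With $\mu_p=\lambda_p\operatorname{sign}(y_p-a_p)$, compute

$$\Phi=F(y)+\varepsilon(y-a+\mu),\qquad g=\Phi+\|\Phi\|\frac{o-y}{\|o-y\|}.$$

The last term is omitted if $o=y$.

(iii) If $g^\top Hg>\varepsilon^6$, make the updates

$$o\leftarrow o-\frac{Hg}{(n+1)\sqrt{g^\top Hg}},\qquad H\leftarrow\frac{n^2}{n^2-1}\left(H-\frac{2Hgg^\top H}{(n+1)g^\top Hg}\right)$$

and return to (ii).

(iv) If $\|y-x^0\|_\infty+\varepsilon<R$, output $y$. Otherwise double $R$ and return to (i).

The second procedure builds a square system in the variables $x_B$. Given a list of functions $G$ and an equally long list of indices $P$, define

$$J=\frac{\partial G}{\partial x_P},\qquad\Delta_pf=\det\frac{\partial(G,f)}{\partial(x_P,x_p)}.$$

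For empty lists, $\det J=1$ and $\Delta_pf=\partial f/\partial x_p$.

**Procedure B$(z,B,E,\tau)$.** Start with empty $G,P$ and the list $\mathcal L=(F_i)_{i\in E}$. One *sweep* consists of the following operations.

(i) While some pair $(f,p)\in\mathcal L\times(B\setminus P)$ satisfies $|\Delta_pf(z)|>\tau$, take the lexicographically first such pair, append $f$ to $G$, and append $p$ to $P$.

(ii) If $P=B$ as sets, stop with success. Otherwise, append to $\mathcal L$ all functions $\Delta_pf$ with $f\in\mathcal L$ and $p\in B\setminus P$.

During sweep $m$, the members of $\mathcal L$ are polynomials in the derivatives of $F$ of order at most $m-1$. Thus $m$ sweeps, and the evaluation of the resulting $G$ and $J$, need derivatives of order at most $m$.

The algorithm proceeds in *stages* $j=1,2,\ldots$, and $k$ counts its *iterations*. Each pass through A(ii) and each attempted Newton step increases $k$ by one. We put $x^k=x^{k-1}$ unless a point is *adopted*, in which case $x^k$ is that point. Let

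$$\varepsilon(k)=\exp\left(-\frac{k}{20n(n+1)}\right).$$

Define $\xi^j\in[-1,1]^n$ by $\xi^j_i=2\{j\sqrt{\varpi_i}\}-1$, where $\varpi_i$ is the $i$th prime and the braces denote the fractional part.

**Algorithm 3.1.**

**Step 0** *(Initialization).* Choose $x^0\in\Omega$ and $s\in\{0,1,\ldots,\infty\}$. Set $k=0$, $j=1$, $R=1$, $v^0=x^0$, $p_i=i$ for $1\le i\le n$, and $\vartheta_0=\cdots=\vartheta_n=1$.

**Step 1** *(Sampling).* Set $k_j=k$ and $\varepsilon_j=\varepsilon(k_j)$. Compute

$$a^j=\mathrm A(x^0,0,\varepsilon_j),\qquad y^j=\mathrm A(a^j+\xi^j,0,\varepsilon_j).$$

Update

$$\bar y^j=\frac1j\sum_{t\le j}y^t,\qquad S^j=\frac1j\sum_{t\le j}(y^t-\bar y^j)(y^t-\bar y^j)^\top.$$

**Step 2** *(Anchor).* Set $v=\bar y^j$. For $i=1,\ldots,n$, do the following.

(a) Compute the distance of each row of $S^j$ from the span of rows $p_1,\ldots,p_{i-1}$. Keep the old index $p_i$ if its distance is at least half the largest one. Otherwise replace it by an index of largest distance. Let $\delta_i$ be the distance of row $p_i$.

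(b) If $\delta_i>0$, let $h_i$ be the normalized component of row $p_i$ orthogonal to that span. Otherwise let $h_i=0$. Put $b_i=S^jh_i$.

(c) If $\delta_i>0$ and $|v^{j-1}_{p_i}-v_{p_i}|\le\delta_i/(4n)$, set $t_i=(v^{j-1}_{p_i}-v_{p_i})/\delta_i$. Otherwise set $t_i=0$. Replace $v$ by $v+t_ib_i$.

Finally, set $v^j=v$. Put $\lambda^j_{p_i}=\delta_i$ whenever $\delta_i>0$, and let the other entries of $\lambda^j$ be zero.

**Step 3** *(Refinement).* Compute $w^j=\mathrm A(v^j,\lambda^j,\varepsilon_j)$ and adopt it.

**Step 4** *(Fixed variables).* With $\delta_{n+1}=0$, let $d_j$ be the least $i\ge0$ such that $\delta_{i+1}\le\vartheta_i$, and halve $\vartheta_{d_j}$. Set $D_j=\{p_1,\ldots,p_{d_j}\}$ and $\tau=1/j$. Define $z^0_p$ by the first applicable line:

$$z^0_p=\begin{cases}[v^j]^+_p,&p\in D_j,\\ l_p,&w^j_p-l_p\le\tau,\\ u_p,&u_p-w^j_p\le\tau,\\ w^j_p,&\text{otherwise}.\end{cases}$$

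Let $B$ be the set of indices in the last line, and let $E=\{p:|F_p(z^0)|\le\tau\}$. Run at most $\min\{s,j\}$ sweeps of B$(z^0,B,E,\tau)$. If it does not succeed, go to Step 6.

**Step 5** *(Newton steps).* For $i=1,2,\ldots$, check that $|\det J(z^{i-1})|\ge\tau$, and solve

$$J(z^{i-1})(z^i-z^{i-1})_P=-G(z^{i-1}), \tag{6}$$

leaving the other coordinates unchanged. Then check that

$$z^i\in\Omega,\qquad\|z^i-z^{i-1}\|\le2^{-i},\qquad r(z^i)\le2^{-i}. \tag{7}$$

If any check fails, go to Step 6. Otherwise, adopt $z^i$ if $r(z^i)\le\varepsilon(k)$, and continue.

**Step 6.** Increase $j$ by one and go to Step 1.

If a derivative required in Step 4 or 5 is unavailable, we also go to Step 6. The algorithm stops if $r(x^k)=0$. In the analysis we assume that this never happens.

We comment briefly on the steps. Step 1 learns the shape of $X^*$ from approximate projections onto it. Step 2 keeps coordinates of the previous anchor whenever this can be done safely. By construction,

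$$(b_i)_{p_m}=0\quad(m<i),\qquad(b_i)_{p_i}=\delta_i,\qquad\|b_i\|_\infty\le2\delta_i,\qquad|t_i|\le\frac1{4n}. \tag{8}$$

The anchors may converge slowly. Step 3 removes this slowness by an exact penalty on the coordinates that have settled.

It matters for deflation that these coordinates become exactly constant. For example, let $b$ be smooth, flat at $0$, and nonzero elsewhere. The function $y^4+b(x)y^3+b(x)^2y^2\ge\frac34y^4$ vanishes on the line $y=0$. Deflation at the origin gives $4y+b(x)=0$, which meets that line only at the origin.

An ellipsoid step uses one value of $F$ and $O(n^2)$ further operations. For $s=1$, the entries of (6) are entries of $F$ and $F'$. For finite $s$, the work per iteration, including the setup of a stage, is bounded in terms of $n$ and $s$, although it may grow exponentially with $s$.

## 4. Global Convergence

This section uses no differentiability. We begin with Procedure A.

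**Lemma 4.1.** *Every call of Procedure A ends with a point $y\in\Omega$ satisfying $\|y-\Pi_\varepsilon(a,\lambda)\|\le\varepsilon$. If there are infinitely many stages, then $a^j,y^j,v^j,\lambda^j,w^j$ are bounded, and Steps 1–3 take at most $k_j$ iterations for all large $j$.*

*Proof.* Fix $R$, and let $x_R$ solve the regularized problem on $\Omega_R$. Strong monotonicity gives $\Phi^\top(y-x_R)\ge\varepsilon\|y-x_R\|^2$. Since $(o-y)^\top(y-x_R)\ge0$,

$$g^\top(o-x_R)\ge\Phi^\top(y-x_R)+\Phi^\top(o-y)+\|\Phi\|\|o-y\|\ge\varepsilon\|y-x_R\|^2. \tag{9}$$

We use two standard properties of A(iii) [2]. The new ellipsoid $\{x:(x-o)^\top H^{-1}(x-o)\le1\}$ contains the half of the old one on which $g^\top(x-o)\le0$, and $\det H$ is multiplied by at most $e^{-1/(n+1)}$. By (9), all the ellipsoids contain $x_R$. Hence $g^\top(o-x_R)\le\sqrt{g^\top Hg}$, and on reaching A(iv) we have $\|y-x_R\|\le\varepsilon$.

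Let $M$ bound $\|g\|$; such a bound exists because $\Omega_R$ is compact. By the Sherman–Morrison formula, an update increases $\operatorname{tr}H^{-1}$ by at most $2\|g\|^2/g^\top Hg\le2M^2\varepsilon^{-6}$. Initially $\operatorname{tr}H^{-1}=R^{-2}$. After $N$ updates, the arithmetic–geometric mean inequality gives $\operatorname{tr}H^{-1}\ge R^{-2}e^{N/(n(n+1))}$. Thus

$$e^{N/(n(n+1))}\le1+2NM^2R^2\varepsilon^{-6}, \tag{10}$$

so A(iv) is reached.

If its test holds, then $\|x_R-x^0\|_\infty<R$, and therefore $x_R=\Pi_\varepsilon(a,\lambda)$. The test must hold once $R>\|\Pi_\varepsilon(a,\lambda)-x^0\|_\infty+2\varepsilon$. This proves the first assertion.

Suppose that there are infinitely many stages. Then $k_j\ge j-1$ and $\varepsilon_j\to0$. Using (5) and (8), we obtain in turn the boundedness of $a^j$, $y^j$, $S^j$, $v^j$, $\lambda^j$ and $w^j$. Hence $R$ is eventually constant and $M$ is uniformly bounded. By (10), each of the three calls takes at most

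$$(6+o(1))\,n(n+1)\log(1/\varepsilon_j)=(0.3+o(1))k_j$$

iterations. ∎

**Lemma 4.2.** *Suppose that there are infinitely many stages. There are $v^*\in\operatorname{ri}X^*$ and a set $D$ of $d$ indices with the following properties.*

a). *$v^j\to v^*$, and $v^j_D=v^*_D$ for all large $j$.*

b). *The mapping $h\mapsto h_D$ is an isomorphism from $L$ onto $R^D$.*

c). *$\lambda^j_p$ has a positive limit for $p\in D$, and tends to zero for $p\notin D$.*

d). *$D_j\supseteq D$ for all large $j$, and $D_j=D$ for infinitely many $j$.*

*Proof.* Let $Y(\xi)=\pi(\pi(x^0)+\xi)$, and let $\mathbb E$ denote the average over $\xi\in[-1,1]^n$. Lemmas 2.1 and 4.1 give $y^j-Y(\xi^j)\to0$. By Weyl's theorem [14], the averages of any continuous function along $\{\xi^j\}$ converge to its average over the cube. Consequently,

$$\bar y^j\to\bar y=\mathbb EY,\qquad S^j\to S=\mathbb E(Y-\bar y)(Y-\bar y)^\top.$$

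The range of $Y$ lies in $X^*$ and contains a neighborhood of $\pi(x^0)$ in $X^*$, so its affine hull is $\operatorname{aff}X^*$. Since $Sh=0$ exactly when $h^\top Y$ is constant, $\ker S=L^\perp$. Thus $S$ has range $L$ and rank $d$.

We prove the following by induction on $i\le d$: the index $p_i$ and the coordinate $v^j_{p_i}$ are eventually constant, $\delta_i$ has a positive limit, and $h_i,b_i,t_i$ converge.

Assume this for smaller indices. Rows $p_1,\ldots,p_{i-1}$ of $S$ are then independent, so all the distances in Step 2(a) converge. Their maximum has a positive limit because $i\le\operatorname{rank}S$. An index of largest distance at a sufficiently late stage therefore passes the test in Step 2(a) at every later stage. It follows that $p_i$ is eventually constant, that $\delta_i$ has a positive limit, and that $h_i,b_i$ converge.

Let $\beta_j$ be the value of $v_{p_i}$ just before the $i$th correction in stage $j$. By the induction hypothesis, $\beta_j$ converges. By (8), $v^j_{p_i}=v^{j-1}_{p_i}$ if the test in Step 2(c) holds, and $v^j_{p_i}=\beta_j$ if it fails. After a failure at a sufficiently late stage, the test holds forever, because $\{\beta_j\}$ is Cauchy and $\delta_i$ stays away from zero. Hence $v^j_{p_i}$ is eventually constant, and $t_i=(v^j_{p_i}-\beta_j)/\delta_i$ converges. The induction is complete.

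Let $D=\{p_1,\ldots,p_d\}$, with the final indices. These rows span the row space of $S$. Thus $(Sh)_D=0$ implies $Sh=0$, which proves b). It also follows that $\delta_i\to0$ and $b_i\to0$ for $i>d$. This proves c), and shows that

$$v^j\to v^*=\bar y+Sh^*,\qquad h^*=\lim_j\sum_{i\le d}t_ih_i,\qquad\|h^*\|\le\frac1{4\sqrt n}.$$

This proves a).

Since $\pi$ is nonexpansive, $\|Y-\bar y\|\le2\sqrt n$. The function $\psi=1+(Y-\bar y)^\top h^*$ therefore satisfies $\psi\ge\frac12$ and $\mathbb E\psi=1$, and $v^*=\mathbb E(\psi Y)\in X^*$. If $v^*$ were on the relative boundary, some $h\notin L^\perp$ would satisfy $h^\top x\le h^\top v^*$ on $X^*$. Then $h^\top Y$ would be constant, contradicting $\ker S=L^\perp$. Hence $v^*\in\operatorname{ri}X^*$.

For $i<d$, the value $d_j=i$ occurs only finitely often, since each occurrence halves $\vartheta_i$ while $\delta_{i+1}$ has a positive limit. Thus $d_j\ge d$ eventually. If $d_j=d$ occurred only finitely often, then $\vartheta_d$ would be eventually constant. Since $\delta_{d+1}\to0$, this would force $d_j\le d$, a contradiction. This proves d). ∎

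By b), the function $\operatorname{dist}(\cdot,L)$ is a norm on $\{h:h_D=0\}$. Therefore

$$\|x-v^*\|\le c\operatorname{dist}(x,\operatorname{aff}X^*)\qquad\text{whenever }x_D=v^*_D. \tag{11}$$

**Lemma 4.3.** *Suppose that there are infinitely many stages, and let $\omega$ be a modulus at any solution. There is $c>0$ such that, with $\chi(t)=c\big(\sqrt t+\omega(c\sqrt t)\big)$, the following holds for all large $j$:*

$$\|w^j-v^*\|\le\chi(\varepsilon_j), \tag{12}$$

*and each Newton point $z^i$ adopted in stage $j$, at iteration $k$, satisfies $\|z^i-v^*\|\le\chi(\varepsilon(k))$.*

*Proof.* Let $\hat w^j=\Pi_{\varepsilon_j}(v^j,\lambda^j)$. Write the subgradient in Lemma 2.1 as $\hat w^j-v^j+\mu^j$. Then $|\mu^j_p|\le\lambda^j_p$, with equality if $\hat w^j_p\ne v^j_p$.

The last inequality in (5), with $x=v^*$, gives $\hat w^j\to v^*$. For small $h\in L$, both $v^*+h$ and $v^*-h$ are solutions. The middle inequality in (5) then gives $h^\top\mu^j\to0$. By scaling, this holds for every $h\in L$.

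Fix $p\in D$. By Lemma 4.2 b), there is $h\in L$ with $h_p=1$ and all other $D$-coordinates zero. Outside $D$, the entries of $\mu^j$ tend to zero by Lemma 4.2 c). Thus $\mu^j_p\to0$, so $|\mu^j_p|<\lambda^j_p$ for large $j$. Consequently,

$$\hat w^j_D=v^j_D=v^*_D.$$

Moreover, $r(\hat w^j)\le c\varepsilon_j$ by (5), and $\|w^j-\hat w^j\|\le\varepsilon_j$. Now (11) and Lemma 2.2 give (12).

By (7), all adopted Newton points lie in one bounded subset of $\Omega$. For large $j$ we have $D_j\supseteq D$, so these points satisfy $z^i_D=v^*_D$. They also satisfy $r(z^i)\le\varepsilon(k)$. Apply (11) and Lemma 2.2 again. ∎

We can now prove the first main result.

**Theorem 4.4.** *Let $F$ be continuous and monotone on $\Omega$, and let $X^*\ne\emptyset$. For every $x^0\in\Omega$ and every $s$, the sequence $\{x^k\}$ of Algorithm 3.1 lies in $\Omega$ and converges to a solution $x^*$. If $\omega$ is a modulus at any one solution, then there is $c>0$ such that, for all large $k$,*

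$$\|x^k-x^*\|\le c\big(\rho^k+\omega(\rho^k)\big),\qquad\rho=\exp\left(-\frac1{250n(n+1)}\right). \tag{13}$$

*Proof.* Feasibility is immediate from the construction.

Suppose first that Step 5 never ends in some stage. By (7), $z^i$ converges to a solution $x^*$, with $\|z^i-x^*\|\le2^{-i}$. Since $k-i$ is constant, $2^{-i}\le\varepsilon(k)$ for large $i$. All late Newton points are therefore adopted, and (13) follows.

Otherwise, there are infinitely many stages, and we take $x^*=v^*$. Give $w^j$ the *label* $k_j$, and give a Newton point adopted at iteration $k$ the label $k$. By Lemma 4.3, a point with a sufficiently large label $k'$ has error at most $\chi(\varepsilon(k'))$. We claim that $x^k$ has label at least $k/6$ for all large $k$.

In a late stage $j$, Lemma 4.1 shows that $w^j$ is adopted at an iteration $\hat k\le2k_j$. Newton step $i$ occurs at iteration $k=\hat k+i$. If $i\le k_j$, then $k\le3k_j$, and the current label is at least $k_j\ge k/3$. If $i\ge k_j$ and the step passes its checks, then

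$$r(z^i)\le2^{-i}\le\varepsilon(3i)\le\varepsilon(k),$$

so $z^i$ is adopted. Hence the label is at least $k-1$ when $i>k_j$, even at the final, failing step.

Thus the label is at least $k/3$ from the adoption of $w^j$ to the end of the stage. In particular, it is at least $k_{j+1}/3$ when the next stage begins. That stage adopts $w^{j+1}$ by iteration $2k_{j+1}$, which proves the claim.

It follows that $\|x^k-v^*\|\le\chi(\varepsilon(k/6))$. Since

$$\sqrt{\varepsilon(k/6)}=\exp\left(-\frac k{240n(n+1)}\right)=o(\rho^k),$$

we obtain (13). Taking the modulus (4) proves convergence. ∎

**Corollary 4.5.** *If a Hölder error bound with exponent $\gamma\in(0,1]$ holds at one solution, then $\|x^k-x^*\|=O(\rho^{\gamma k})$. Such a bound holds for some $\gamma$ if $F$ is semialgebraic, or real-analytic near $X^*$.*

*Proof.* The first assertion is (13). For the second, we use the Łojasiewicz inequality [1]: if $f,g$ are continuous subanalytic functions on a compact subanalytic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|\le\kappa|f|^\gamma$ for some $\kappa>0$ and $\gamma\in(0,1]$. Apply it to $f=r$ and $g=\operatorname{dist}(\cdot,X^*)$ on the intersection of $\Omega$ with a small closed ball about a solution. ∎

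This corollary holds with $s=0$, so it needs only values of $F$. The factor $\rho^\gamma$ does not depend on $\kappa$ or on any Lipschitz constant.

## 5. Local Convergence

We now assume the following.

**(H)** The parameter $s$ is at least one, $F$ is of class $C^{s,\alpha}$ near $X^*$, and at one solution there is a Hölder error bound with exponent $\gamma$ such that $\gamma(s+\alpha)>1$. For $s=\infty$, every $\gamma>0$ is allowed.

When there are infinitely many stages, let $v^*$ and $D$ be as in Lemma 4.2, and define

$$B^*=\{p\notin D:l_p<v^*_p<u_p\},\qquad E^*=\{p:F_p(v^*)=0\},$$

$$V=\{x:x_p=v^*_p\text{ for all }p\notin B^*\}.$$

**Lemma 5.1.** *Suppose that* (H) *holds and that there are infinitely many stages. Then* B$(v^*,B^*,E^*,0)$ *succeeds after a finite number of sweeps, not exceeding $s$. Its output satisfies $G(v^*)=0$ and $\det J(v^*)\ne0$.*

*Proof.* If $s=\infty$, replace it in this proof by an integer with $\gamma(s+1)>1$.

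Let $\mathcal L_m$ be the list at the start of sweep $m$, and let $G_m,P_m,J_m$ be the data at its end. Since the threshold is zero, every function appended to $\mathcal L$ vanishes at $v^*$, as do the initial functions. Also, $\det J_m(v^*)$ is the last pivot determinant chosen, or is one if none was chosen, so it is nonzero. It remains to prove success.

Suppose that $P_s\ne B^*$, and choose $p_0\in B^*\setminus P_s$. By the implicit function theorem, there is a $C^1$ curve $x(t)\in V$ with

$$x(0)=v^*,\qquad x_{p_0}(t)=v^*_{p_0}+t,\qquad G_s(x(t))=0.$$

For small $t$ it lies in $\Omega$, and $|t|\le\|x(t)-v^*\|\le c|t|$.

For $m\le s$, the list $G_m$ is part of $G_s$, so $G_m'(x(t))x'(t)=0$. Use this equation to eliminate $x'_{P_m}(t)$. The Schur determinant formula then gives, for $f\in\mathcal L_m$,

$$\frac{d}{dt}f(x(t))=\frac1{\det J_m(x(t))}\sum_{p\in B^*\setminus P_m}(\Delta_pf)(x(t))\,x_p'(t). \tag{14}$$

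Here $\Delta_pf$ is formed with $G_m,P_m$, and so belongs to $\mathcal L_{m+1}$.

The members of $\mathcal L_{s+1}$ are locally $\alpha$-Hölder and vanish at $v^*$. They are therefore $O(|t|^\alpha)$ along the curve. Integrating (14) for $m=s,s-1,\ldots,1$, we obtain

$$f(x(t))=O(|t|^{s+1-m+\alpha}),\qquad f\in\mathcal L_m.$$

In particular, $F_{E^*}(x(t))=O(|t|^{s+\alpha})=o(|t|^{1/\gamma})$.

For $p\notin E^*$, the coordinate $x_p(t)=v^*_p$ is at a bound, and $F_p(x(t))$ keeps the strict sign of $F_p(v^*)$. Hence $T(x(t))$ contains the vector that equals $F_{E^*}(x(t))$ on $E^*$ and is zero elsewhere. Lemma 2.3 now gives $\operatorname{dist}(x(t),\operatorname{aff}X^*)=o(|t|)$. Since $x_D(t)=v^*_D$, this contradicts (11). ∎

**Theorem 5.2.** *Let $F$ be continuous and monotone on $\Omega$, and let* (H) *hold. For every $x^0\in\Omega$, Algorithm 3.1 has the following properties.*

1. *After finitely many iterations, it takes only Newton steps (6) and adopts all of them.*
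2. *Its iterates converge to a solution $x^*$, and for all large $k$,*

$$\|x^{k+1}-x^*\|\le c\|x^k-x^*\|^{1+\alpha}.$$

*Proof.* We first record the usual Newton estimate. Consider a system produced by Procedure B. Its matrix $J$ is locally $\alpha$-Hölder near $X^*$. Suppose that $\hat z\in X^*$, $G(\hat z)=0$ and $\det J(\hat z)\ne0$. Let $z$ be close to $\hat z$ and differ from it only in the coordinates $P$. The Newton successor $z^+$ of $z$ satisfies

$$(z^+-\hat z)_P=J(z)^{-1}\int_0^1\big(J(z)-J(\hat z+t(z-\hat z))\big)(z-\hat z)_P\,dt.$$

Thus

$$\|z^+-\hat z\|\le c\|z-\hat z\|^{1+\alpha}. \tag{15}$$

Suppose, for a contradiction, that there are infinitely many stages. By (12), the Hölder error bound, and $k_j\ge j-1$, the error $\|w^j-v^*\|$ decreases at least exponentially in $j$. In particular,

$$\|w^j-v^*\|^\alpha=o(1/j). \tag{16}$$

Take a large $j$ with $D_j=D$, as Lemma 4.2 d) permits. By (16), Step 4 finds $B=B^*$ and a point $z^0\in V$ with $\|z^0-v^*\|\le\|w^j-v^*\|$. It also finds $E=E^*$.

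The execution of Procedure B in Lemma 5.1 examines finitely many determinants, each locally $\alpha$-Hölder. Those that vanish at $v^*$ have absolute value below $1/j$ at $z^0$, by (16). The others have absolute value above $1/j$. Step 4 therefore makes exactly the same choices and produces the system of Lemma 5.1.

By (15), the Newton points remain in $V$ and satisfy

$$\|z^i-v^*\|\le2^{-i}\|z^0-v^*\|.$$

They are feasible because the coordinates of $v^*$ in $B^*$ are strictly between their bounds. Their step lengths are at most $3\cdot2^{-i}\|z^0-v^*\|$. Since $r$ is Lipschitz near $v^*$, we also have $r(z^i)\le c\,2^{-i}\|z^0-v^*\|$. Finally, $|\det J(z^i)|\ge\frac12|\det J(v^*)|\ge1/j$. For large $j$, all checks in Step 5 thus hold for every $i$, and this stage never ends. This is a contradiction.

Consequently, Step 5 runs forever in some stage, possibly an early one. As in the proof of Theorem 4.4, its points converge to a solution $x^*$ and are eventually all adopted. Passing to the limit in (6) and in the determinant check gives $G(x^*)=0$ and $|\det J(x^*)|\ge\tau>0$. Now (15), with $\hat z=x^*$, proves the second assertion. ∎

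**Corollary 5.3.** *Let $F$ be continuous and monotone with $X^*\ne\emptyset$. The convergence is Q-quadratic in each of the following cases.*

a). *$s=1$, the Jacobian is locally Lipschitz near $X^*$, and a Hölder error bound with $\gamma>1/2$ holds at one solution.*

b). *$s=\infty$, $F$ is $C^\infty$ near $X^*$, and some Hölder error bound holds at one solution.*

c). *$s=\infty$, and $F$ is real-analytic near $X^*$.*

*Proof.* Apply Theorem 5.2 with $\alpha=1$. For c), use Corollary 4.5 as well. ∎

We finish by showing that both main results are sharp. A *deterministic method* generates feasible points $z^0,z^1,\ldots$, consisting of all points at which it consults $F$ and all its iterates. Each $z^t$ may depend in any way on the germs of $F$ at $z^0,\ldots,z^{t-1}$. In particular, all existing derivatives at those points may be used.

**Theorem 5.4.** *Fix a deterministic method that produces infinitely many iterates.*

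a). *For every integer $s\ge1$ and $\alpha\in(0,1]$, there is a monotone $F\in C^{s,\alpha}(R)$ with a unique zero $x^*$ and a Hölder error bound with exponent $1/(s+\alpha)$, such that*

$$|z^t-x^*|\ge5^{-t-2}\qquad\text{for all }t.$$

b). *Let $\omega:[0,1]\to[0,1]$ be nondecreasing, with $\omega(t)\ge\sqrt t$ and $\omega(t)\to0$ as $t\to0$. There is a Lipschitz monotone MCP on $R\times[0,1]$ with a unique solution $x^*$ and modulus $3\omega$ there, such that infinitely many iterates $z^t$ satisfy*

$$\|z^t-x^*\|\ge\tfrac14\omega(625^{-t-1}).$$

*Proof.* In both parts, we construct intervals $I_t=[a_t,b_t]$ of length $5^{-t}$, starting from $I_0=[0,1]$. When the method chooses $z^t$, let $I_{t+1}$ be the second or the fourth closed fifth of $I_t$, chosen so that it omits $z^t_1$. Let $x_1^*$ be the common point of these intervals. Since $x^*_1\in I_{t+2}$,

$$\operatorname{dist}(x_1^*,R\setminus I_{t+1})\ge5^{-t-2}. \tag{17}$$

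a). Put $\sigma=s+\alpha$. Let $\psi$ be a smooth nondecreasing function, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Define

$$F=\sum_{t\ge0}f_t,\qquad f_t(x)=5^{-\sigma t}\left[\psi\left(\frac{x-b_{t+1}}{b_t-b_{t+1}}\right)-\psi\left(\frac{a_{t+1}-x}{a_{t+1}-a_t}\right)\right].$$

Outside $I_{t+1}$, each $f_m$ with $m>t$ equals $\pm5^{-\sigma m}$, according to the side. The germ of $F$ at $z^t$ therefore depends only on $I_0,\ldots,I_{t+1}$, and the construction is consistent.

The function $F$ is nondecreasing and vanishes at $x^*=x_1^*$. We have $|f_t^{(m)}|\le c_m5^{(m-\sigma)t}$, so $F\in C^s$. The bounds for $m=s$ and $m=s+1$ show that the functions $f_t^{(s)}$ are $\alpha$-Hölder with a common constant. At each point at most one of them is nonzero. Hence $F\in C^{s,\alpha}$.

For $x\in I_t\setminus I_{t+1}$, we have $|F(x)|\ge5^{-\sigma(t+1)}$ and $|x-x^*|\le5^{-t}$. Thus $|x-x^*|\le5|F(x)|^{1/\sigma}$ on $I_0$, and the zero is unique. The lower bound follows from (17).

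b). We also construct nested closed intervals $K_t\subseteq[0,1]$ of length $|K_t|=\omega(625^{-t-2})$, with common point $x_2^*$. Their positions are specified below. Let $\psi_t(y)$ be $y$ minus its projection onto $K_t$.

Let $f$ be continuous, with $f(a_t)=-5^{-t}$ and $f(b_t)=5^{-t}$, affine between consecutive nodes, and of slope one outside $I_0$. Then $f(x_1^*)=0$, and all slopes lie in $[1,4]$. Let $\beta_t$ be continuous, equal to one on $I_{t+1}$, zero outside $I_t$, and affine on the two intervals between. Define

$$F_1(x)=f(x_1),\qquad F_2(x)=\sum_{t\ge0}25^{-t-1}\beta_t(x_1)^2\psi_t(x_2).$$

Since $|\beta_t'|\le5^{t+1}$, the mapping $F$ is Lipschitz. Almost everywhere, $\psi_t^2\le\psi_t'$ on $[0,1]$, and at most one $\beta_t'$ is nonzero. Completing squares gives, almost everywhere,

$$h^\top F'(x)h\ge\Big(1-\sum_t25^{-t-1}(\beta_t')^2\Big)h_1^2\ge0.$$

Thus $F$ is monotone.

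The number $x_2-F_2(x)$ is a convex combination of points in $[0,1]$, so $r=\|F\|$. Each nonzero term of $F_2$ has the sign of $x_2-x_2^*$. It follows that $x^*=(x_1^*,x_2^*)$ is the unique solution.

Suppose that $625^{-t-2}<r(x)\le625^{-t-1}$. Then $|x_1-x_1^*|\le r(x)$, so $\beta_t(x_1)=1$ by (17). Hence $\operatorname{dist}(x_2,K_t)\le25^{t+1}r(x)\le\sqrt{r(x)}$, and

$$\|x-x^*\|\le r(x)+\sqrt{r(x)}+|K_t|\le3\omega(r(x)).$$

It remains to place the intervals $K_t$. The germ of $F$ at $z^t$ depends only on $I_0,\ldots,I_{t+1}$ and $K_0,\ldots,K_t$. We may therefore choose $K_t$ after seeing $z^t$.

At a time $t\ge1$ when $z^t$ is an iterate, select an endpoint of $K_{t-1}$ at distance at least $|K_{t-1}|/2$ from $z^t_2$. Let the following intervals share that endpoint until their length is at most $|K_{t-1}|/4$. Then

$$|z^t_2-x_2^*|\ge\tfrac14|K_{t-1}|=\tfrac14\omega(625^{-t-1}).$$

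Repeat this at the next available iterate, and choose the nested intervals arbitrarily at all other times. ∎

If each iteration uses a bounded number of points, the $k$th iterate is $z^t$ with $t=O(k)$. Part a) then excludes even R-superlinear convergence on the class with $\gamma(s+\alpha)\le1$. Part b) shows that, for these moduli, the term $\omega(\rho^k)$ in (13) is unavoidable apart from the value of $\rho$ and a constant factor.

## 6. Conclusions

For every solvable MCP with a continuous monotone mapping, Algorithm 3.1 produces feasible iterates that converge at the rate $O(\rho^k+\omega(\rho^k))$, where $\omega$ is a modulus at any one solution. For $C^{s,\alpha}$ mappings with a Hölder error bound of exponent $\gamma$ at one solution, the worst-case rate of deterministic methods with boundedly many evaluations per iteration is now determined. It is superlinear when $\gamma(s+\alpha)>1$ and linear otherwise, and the algorithm attains both.

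These guarantees have costs. Unlike Han's iterates, ours are not Fejér monotone, and they remain unchanged during most ellipsoid steps. We give no bound on the constants $c$, or on the number of iterations before the rates apply. We also make no claim about practical performance, or about the best dependence of $\rho$ on $n$.

## References

[1] E. Bierstone and P.D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS*, **67** (1988), 5–42.

[2] R.G. Bland, D. Goldfarb and M.J. Todd, The ellipsoid method: a survey, *Oper. Res.*, **29** (1981), 1039–1091.

[3] J.M. Borwein, G. Li and M.K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, *SIAM J. Optim.*, **27** (2017), 1–33.

[4] F.E. Browder, Existence and approximation of solutions of nonlinear variational inequalities, *Proc. Nat. Acad. Sci. USA*, **56** (1966), 1080–1086.

[5] R.S. Burachik and B.F. Svaiter, ε-enlargements of maximal monotone operators in Banach spaces, *Set-Valued Anal.*, **7** (1999), 117–132.

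[6] H. Dan, N. Yamashita and M. Fukushima, A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions, *Math. Oper. Res.*, **27** (2002), 743–754.

[7] A.N. Daryina, A.F. Izmailov and M.V. Solodov, A class of active-set Newton methods for mixed complementarity problems, *SIAM J. Optim.*, **15** (2004), 409–429.

[8] N. Doikov and Yu. Nesterov, Local convergence of tensor methods, *Math. Programming*, **193** (2022), 315–336.

[9] M. Giusti and J.-C. Yakoubsohn, Numerical approximation of multiple isolated roots of analytic systems, arXiv:1707.06301.

[10] D. Han, A truly globally convergent feasible Newton-type method for mixed complementarity problems, *J. Comput. Math.*, **22** (2004), 347–360.

[11] J.D. Hauenstein and C.W. Wampler, Isosingular sets and deflation, *Found. Comput. Math.*, **13** (2013), 371–403.

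[12] C. Kanzow, Strictly feasible equation-based methods for mixed complementarity problems, *Numer. Math.*, **89** (2001), 135–160.

[13] U. Kohlenbach, G. López-Acedo and A. Nicolae, Moduli of regularity and rates of convergence for Fejér monotone sequences, *Israel J. Math.*, **232** (2019), 261–297.

[14] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, New York, 1974.

[15] C.-P. Lee and S.J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470, 2026.

[16] A. Leykin, J. Verschelde and A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, *Theoret. Comput. Sci.*, **359** (2006), 111–122.

[17] H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method, *Math. Oper. Res.*, **10** (1985), 515–522.

[18] B.S. Mordukhovich, X. Yuan, S. Zeng and J. Zhang, A globally convergent proximal Newton-type method in nonsmooth convex optimization, *Math. Programming*, **198** (2023), 899–936.

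[19] A. Nemirovski, S. Onn and U.G. Rothblum, Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.*, **35** (2010), 52–78.

[20] R.T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.*, **149** (1970), 75–88.

[21] N.Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, 1985.

[22] K. Sikorski, Bisection is optimal, *Numer. Math.*, **40** (1982), 111–117.

[23] K. Sikorski and G.M. Trojan, Asymptotic near optimality of the bisection method, *Numer. Math.*, **57** (1990), 421–433.

[24] M.V. Solodov and B.F. Svaiter, A truly globally convergent Newton-type method for the monotone nonlinear complementarity problem, *SIAM J. Optim.*, **10** (2000), 605–625.

[25] Z. Zeng, A Newton's iteration converges quadratically to nonisolated solutions too, arXiv:2101.09180.
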